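\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{One-Bit Compressed Sensing on Manifolds\\ with Any Stable Embedding Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a randomized one-bit noise-shaping quantizer that is causal, uses $O(1)$ amortized arithmetic operations per sample, and needs no randomness in the measurement matrix. Suppose that the first $n$ rows of a matrix embed a closed $d$-dimensional manifold of normalized volume $V$ with condition number $\kappa$. Then, with high probability, $n+O(d\log(\kappa dn/\varepsilon)+\log V)$ one-bit measurements determine every point of the manifold to accuracy $\varepsilon$. The quantizer is told only $n$ and $d$. For small $\varepsilon$, the excess over $n$ has the order of the metric entropy. For partial circulant and bounded orthonormal ensembles in $\R^N$ with random column signs, we obtain the sum $O((d+\log V)\log^4N)+6d\log_2(1/\varepsilon)$, where earlier bounds were products. The decoder descends a Geometric Multi-Resolution Analysis. The number of centers that it inspects per level is exponential in $d$ but independent of $\varepsilon$. A second theorem, with an exhaustive decoder, covers nonlinear measurements and general sets of finite box dimension, and tolerates adversarial corruption of one percent of the bits. Finally, we show that for Hadamard measurements the stability of classical distributed noise shaping implies no additive guarantee of this kind.
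\end{abstract}

\section{Introduction}
Suppose that a signal on a $d$-dimensional manifold $K\subset\R^N$ is to be recovered to accuracy $\varepsilon$ from $m$ linear measurements, each quantized to one bit. Two costs are unavoidable. The unquantized measurements must already separate the points of $K$. In addition, the $2^m$ bit strings must suffice to cover $K$, which takes about $d\log_2(1/\varepsilon)$ bits. We ask whether a noise-shaping quantizer can pay only the \emph{sum} of these two costs, and for which measurement matrices it can do so.

Our starting point is the work of Iwen, Lybrand, Nelson and Saab \cite{ilns}. They combined noise shaping with a Geometric Multi-Resolution Analysis (GMRA) \cite{acm} of $K$, and treated partial circulant ensembles (PCE) and bounded orthonormal ensembles (BOE) as well as Gaussian matrices. The quantization term in their error bound decays rapidly. However, the bound also contains the additive distortion of a binary embedding, so their theorem asks for at least of order $\varepsilon^{-4}\log^4N$ measurements, times a squared Gaussian width. For $k$-sparse vectors, the best bound that we know for these ensembles is still a product, of order $k\log^4N\cdot\log(1/\varepsilon)$ \cite{hs}.

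We show that the sum is attainable, up to a constant factor on the second cost, for \emph{every} matrix whose initial rows embed $K$ stably, once $\varepsilon$ is small (Theorem~\ref{thm:main} and Remark~\ref{rem:opt}). Thus any theorem on stable linear embeddings gives a one-bit theorem, and the quantizer need not be analyzed again for each ensemble. For PCE and BOE, the ambient dimension and the volume disappear from the rate of exponential decay (Corollary~\ref{cor:struct}). The same method applies to nonlinear measurements and nonsmooth signal sets, and it corrects a constant fraction of bit errors (Theorem~\ref{thm:general}). Proposition~\ref{prop:classical} explains why we change the quantizer.

The new quantizer runs $p=O(d)$ unstable feedback loops, as distributed noise shaping does, and couples them weakly through random matrices. The coupling makes it very unlikely that two different inputs cancel in all $p$ loops at once. It may be polynomially small, since the instability recovers a polynomial loss in logarithmically many steps. This slack lets us realize the coupling with $O(p)$ operations.

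\section{Background}
For memoryless one-bit quantization of Gaussian measurements, GMRA-based recovery with polynomial error decay was proved in \cite{ikkm}. Noise shaping gains accuracy through feedback. It produces $q\in\{\pm1\}^m$ from $y\in\R^m$ in such a way that
\begin{equation}\label{eq:ns}
 y-q=Hu,
\end{equation}
where $H$ is lower triangular with unit diagonal and the state $u$ is bounded in $\ell_\infty$. The bound on $u$ is called stability.

In the distributed scheme of Chou and G\"unt\"urk \cite{cg}, $H$ consists of $p$ diagonal blocks, each with $-\beta$ on its subdiagonal. The bits then determine $p$ weighted sums of the measurements to accuracy $\beta^{-m/p}$, so $p$ should be as small as possible. For Gaussian frames in $\R^k$ one can take $p$ close to $k$, and this gives the optimal exponent \cite{cg}. For PCE and BOE, Huynh and Saab \cite{hs} show that the weighted sums have the restricted isometry property of order $k$ when $p\gtrsim k\log^4N$. This is the origin of their product bound. With adaptive thresholds and Gaussian matrices, $O(k\log(N/k)\log(1/\varepsilon))$ measurements suffice \cite{bfnpw}. For $\Sigma\Delta$ quantization of circulant measurements, see \cite{fks}.

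Other routes to exponential accuracy change the model. One can compress a longer bit stream digitally \cite{swy}, use a periodic quantizer with an exponentially small step \cite{bouf}, or apply a dense random projection followed by a high-resolution converter. We keep the relation \eqref{eq:ns}, one sign comparison per measurement, and constant work per measurement.

Several of our ingredients come from elsewhere. We use the greedy rule and the condensation principle of \cite{cg}. Unstable vector-valued filters under digital control appear in \cite{lbwb,mwl}. Combining a small-ball estimate with a box-counting bound is the method of Sauer, Yorke and Casdagli \cite{syc}. The recursion in Lemma~\ref{lem:code} is that of Spielman's linear-time codes \cite{spielman}. We carry it out over $\R$, with polynomial conditioning, by means of the $\ell_1$ estimate for expanders from \cite{bgiks}. Placing random weights between a code and its transpose follows constructions of linear-time hash functions over finite fields \cite{ikos,di}.

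\section{Problem Formulation and Notation}
Logarithms are to base $2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, except when $c$ denotes a point of $K$. An unlabeled norm is the $\ell_\infty$ norm or the operator norm that it induces. We write $\Nc_\infty(Z,\alpha)$ and $\Nc_2(Z,\alpha)$ for the least number of sets of diameter at most $\alpha$, in the indicated norm, that cover $Z$.

Let $K\subset B_2^N$ be a smooth compact $d$-dimensional submanifold without boundary, not necessarily connected, with $d\ge1$. Assume that its reach is at least $\rho\in(0,1]$, and set
\[
 V:=2+\frac{\vol(K)}{\omega_d\rho^d},
\]
where $\omega_d$ is the volume of $B_2^d$. Let $T_c$ be the tangent space at $c$, and $\Pi_c$ the orthogonal projection onto it.

We use the standard graph charts. For each $c\in K$ there is a smooth map $f_c$ from $\{v\in T_c:\|v\|_2\le\rho/8\}$ into $K$ whose image contains all points of $K$ within $\rho/8$ of $c$, and which satisfies
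\begin{equation}\label{eq:chart}
 \Pi_c(f_c(v)-c)=v,\quad \|Df_c\|_2\le2,\quad \|D^2f_c\|_2\le2/\rho,\quad
 \|f_c(v)-c-v\|_2\le\|v\|_2^2/\rho .
\end{equation}
To check the constants, take $\rho=1$. For $x,x'\in K$ we have $\|(I-\Pi_x)(x'-x)\|_2\le\|x'-x\|_2^2/2$ \cite{federer} and $\|\Pi_x-\Pi_{x'}\|_2\le\|x-x'\|_2$ \cite{blw}. Hence, within distance $1/4$ of $c$, the projection $\Pi_c$ retains a fraction at least $\sqrt3/2$ of the length of every chord. It therefore has an inverse $f_c$ on the stated ball, with $\|Df_c\|_2\le2/\sqrt3$. The values of $D^2f_c$ lie in $T_c^\perp$. Their normal components at $f_c(v)$ are given by the second fundamental form, which has norm at most $1$. Thus $\|D^2f_c\|_2\le(4/3)^2<2$.

By \eqref{eq:chart}, the part of $K$ within distance $r\le\rho/8$ of one of its points has volume between $\omega_d(r/2)^d$ and $\omega_d(2r)^d$. Consequently, for $0<\alpha\le1$,
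\begin{equation}\label{eq:pack}
 \text{every $\alpha\rho$-separated subset of $K$ has at most $V(C/\alpha)^d$ points.}
\end{equation}

We use the following concrete GMRA; compare \cite{acm,im}.
\begin{defn}
For $0\le j\le J$, the \emph{centers} $\Cc_j$ form a maximal $2^{-j}$-separated subset of $K$. Each $c\in\Cc_J$ carries the \emph{tangent disc} $\Dc_c:=\{c+v:v\in T_c,\ \|v\|_2\le2^{-J}\}$.
\end{defn}

The next definition is our only assumption on the measurements.
\begin{defn}
Let $\Phi\in\R^{m\times N}$ have rows $\varphi_i$ with $\|\varphi_i\|_2\le1$. Its first $n$ rows \emph{embed $K$ with condition number $\kappa$} if
\[
 \max_{i\le n}|\langle\varphi_i,x-x'\rangle|\ge\kappa^{-1}\|x-x'\|_2\qquad\text{for all }x,x'\in K .
\]
\end{defn}

We now define the quantizer. Lemma~\ref{lem:mix} provides, for each $p$, a random $p\times p$ matrix $\Gamma$ that can be applied to a vector in $O(p)$ operations and satisfies
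\begin{equation}\label{eq:mix}
 \|\Gamma\|\le1,\qquad \Prob\big\{\|\Gamma v-w\|\le\alpha\|v\|\big\}\le(C_0p^{33}\alpha)^p
\end{equation}
for all $v\ne0$, all $w\in\R^p$ and all $\alpha>0$. Here $C_0\ge1$ is absolute.

\begin{defn}\label{def:Q}
Fix integers $p\ge1$ and $s\ge0$ and a number $0<\mu\le1/8$. Let $\Gamma_1,\Gamma_2,\dots$ be independent copies of $\Gamma$, known to the decoder, and put
\[
 B_t:=I+\frac{\mu}{s}\Gamma_t\quad(1\le t\le s),\qquad
 B_t:=(2-2\mu)I+\mu\Gamma_t\quad(t>s).
\]
For $m=\lambda p$, split $y\in[-\mu,\mu]^m$ into consecutive blocks $y_1,\dots,y_\lambda\in\R^p$. Starting from $u_0=0$, define $q=\Qc(y)$ by
\[
 q_t=\sign(B_tu_{t-1}+y_t),\qquad u_t=B_tu_{t-1}+y_t-q_t,
\]
where the sign acts entrywise and $\sign(0)=1$.
\end{defn}

This quantizer has the form \eqref{eq:ns}. Each bit depends only on the current and earlier samples, and the product $B_tu_{t-1}$ is computed once for every $p$ samples. Since $\|B_t\|\le2-\mu$, induction gives $\|u_t\|\le1$ for all $t$.

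Put $b:=2-3\mu\ge13/8$. For $t>s$ we have $\|B_tv\|\ge b\|v\|$. A product of distinct factors $B_t$ with $t\le s$ changes norms by a factor between $1-\mu\ge1/2$ and $e^\mu\le2$.

For an integer $\tau$ with $\max\{s,2\}\le\tau\le\lambda$, define the condensation operator $W:\R^m\to\R^p$ by
\[
 Wz:=\sum_{t\le\tau}B_\tau\cdots B_{t+1}z_t+\sum_{t>\tau}(B_t\cdots B_{\tau+1})^{-1}z_t ,
\]
where empty products equal $I$. For $z=y-q$ the sum telescopes to $(B_\lambda\cdots B_{\tau+1})^{-1}u_\lambda$. Therefore
\begin{equation}\label{eq:W}
 \|W(y-q)\|\le b^{-(\lambda-\tau)},\qquad
 \|W\|\le2\tau2^{\tau-s}+\frac1{b-1}\le L:=3\tau2^{\tau-s}.
\end{equation}
The matrix and the signal set are always fixed before the quantizer is drawn.

\section{Main Results}
We observe $q=\Qc\big(\tfrac\mu2(\Phi x+\xi)\big)$, where $x\in K$ and the analog noise satisfies $\|\xi\|\le1$. The decoder uses the convex residual
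\[
 \Rc(z):=\big\|W\big(\Phi z-\tfrac2\mu q\big)\big\|
\]
and a search parameter $\chi\ge1$.

\begin{algorithm}
\caption{Reconstruction by descent in the GMRA}\label{alg}
\textbf{Step 1:} Set $\Lc_0=\Cc_0$. For $j=0,\dots,J-1$, let $c_j$ minimize $\Rc$ over $\Lc_j$, and set
\[
 \Lc_{j+1}=\{c\in\Cc_{j+1}:\|c-c_j\|_2\le3\chi2^{-j}\}.
\]
\textbf{Step 2:} Minimize $\Rc$ over each disc $\Dc_c$ with $c\in\Lc_J$. Return the point $x^\sharp$ with the smallest residual.
\end{algorithm}

\begin{thm}\label{thm:main}
Suppose that the first $n$ rows of $\Phi\in\R^{m\times N}$ embed $K$ with condition number $\kappa$. Let $p>2d$, $0<\mu\le1/8$, $0<\nu<1$ and $2^{-J}\le\rho/8$, and let $m\ge n+2p$ be a multiple of $p$. Take $s=\tau=\lceil n/p\rceil+1$ and
\[
 \chi:=\Big[\Big(\frac{\kappa pn}{\mu}\Big)^{p}\,\frac V\nu\Big]^{C_1/(p-2d)},
\]
where $C_1$ is a sufficiently large absolute constant. With probability at least $1-\nu$ over the quantizer, for all $x\in K$ and all $\|\xi\|\le1$, Algorithm~\ref{alg} returns $x^\sharp$ with
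\begin{equation}\label{eq:main}
 \|x^\sharp-x\|_2\le18\chi\Big((2-3\mu)^{-(m-n)/p}+\|\xi\|+4^{-J}/\rho\Big).
\end{equation}
Every list $\Lc_j$ has at most $V(C\chi)^d$ elements.

For a single $x\in K$ fixed in advance, the same holds with $d$ in place of $2d$, both in the condition on $p$ and in the definition of $\chi$.
\end{thm}

\begin{proof}
Let $S$ be the set of unit secants of $K$. Since $\|\Phi h\|\le\|h\|_2$, Lemma~\ref{lem:sec} gives $\Nc_\infty(\Phi S,\alpha)\le V^2(C/\alpha)^{2d}$. Apply Lemma~\ref{lem:sep} to $Z=\Phi S$, with $\sigma=1/\kappa$ and $\tau=s$. With probability at least $1-\nu$,
\begin{equation}\label{eq:lower}
 \|W\Phi(z-x)\|\ge\delta\|z-x\|_2\qquad\text{for all }x,z\in K,
\end{equation}
where $\max\{L,8/\mu\}/\delta\le\chi$ if $C_1$ is large enough. We work on this event.

Put $\eta:=\Rc(x)/\delta$. By \eqref{eq:W} and the inequality $\lambda-\tau\ge(m-n)/p-2$,
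\[
 \eta\le\frac1\delta\Big(\frac2\mu b^{-(\lambda-\tau)}+L\|\xi\|\Big)\le\chi\big(b^{-(m-n)/p}+\|\xi\|\big).
\]
The function $\Rc/\delta$ is $\chi$-Lipschitz for the Euclidean norm on $\R^N$, and \eqref{eq:lower} gives
\begin{equation}\label{eq:res}
 \|z-x\|_2\le\Rc(z)/\delta+\eta\qquad(z\in K).
\end{equation}

Let $c_j^*\in\Cc_j$ be a center nearest to $x$, so that $\|c_j^*-x\|_2\le2^{-j}$. If $j<J$ and $c_j^*\in\Lc_j$, then the minimality of $c_j$ and \eqref{eq:res} give
\[
 \|c_j-x\|_2\le2\eta+\chi2^{-j}.
\]
If also $2\eta\le\chi2^{-j}$, it follows that $c_{j+1}^*\in\Lc_{j+1}$. Since $c_0^*\in\Lc_0$, there are two cases.

Suppose first that $\chi2^{-j}<2\eta$ for some $j<J$, and take the first such $j$. Then $c_j^*\in\Lc_j$, so $\|c_j-x\|_2\le4\eta$. The remaining steps move the estimate by at most $6\chi2^{-j}+2^{-J}\le14\eta$. Thus $\|x^\sharp-x\|_2\le18\eta$.

Otherwise $c_J^*\in\Lc_J$. Put $a=4^{-J}/\rho$. By \eqref{eq:chart}, the disc at $c_J^*$ contains a point within $a$ of $x$, so $\Rc(x^\sharp)/\delta\le\eta+\chi a$. Again by \eqref{eq:chart}, some $z\in K$ lies within $a$ of $x^\sharp$. Applying \eqref{eq:res} to this $z$ gives $\|x^\sharp-x\|_2\le2\eta+3\chi a$. This proves \eqref{eq:main}.

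If $3\chi2^{-j}\le\rho/8$, the chart at $c_j$ identifies $\Lc_{j+1}$ with a $2^{-j-2}$-separated subset of a $d$-dimensional ball of radius $3\chi2^{-j}$. Such a set has at most $(C\chi)^d$ points. Every other list is $\rho/(48\chi)$-separated, and \eqref{eq:pack} applies.

For a fixed $x$, we used \eqref{eq:lower} only for the secants through $x$. The last assertion therefore follows from the second bound of Lemma~\ref{lem:sec}.
\end{proof}

\begin{remark}\label{rem:opt}
Take $p=4d$, $\mu=1/8$, $\nu=0.01$, $\xi=0$, and $J$ sufficiently large. Then accuracy $\varepsilon\le1/2$ is reached with
\begin{equation}\label{eq:sum}
 m=n+O\big(d\log(\kappa dn/\varepsilon)+\log V\big).
\end{equation}
Conversely, any $m$-bit code with error $\varepsilon\le\rho/16$ covers $K$ by $2^m$ sets of volume at most $\omega_d(4\varepsilon)^d$. This forces $m\ge\log V+d\log(c\rho/\varepsilon)$. So for $\varepsilon\le\min\{(c\rho)^2,1/(\kappa dn)\}$, the excess $m-n$ in \eqref{eq:sum} is within an absolute factor of the number of bits needed by an encoder that knows both $x$ and $K$.

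One can also optimize the exponent. Fix $K$, $n$, $\kappa$ and $\nu$, and take $\mu=1/m$. Then the uniform error is at most $m^{O(1)}2^{-m/(2d+1)}$, and the error for a fixed signal is at most $m^{O(1)}2^{-m/(d+1)}$. The volume bound excludes any exponent larger than $1/d$, even if recovery is required only on half of the volume of $K$.
\end{remark}

\begin{cor}\label{cor:struct}
Let $A\in\R^{m\times N}$ be drawn from a PCE (so $m\le N$) or a real BOE, as defined in \cite{hs}, with or without random row signs. Let $D_\pm$ be an independent diagonal matrix of random signs, and put $\Phi=N^{-1/2}AD_\pm$. Suppose that $0<\varepsilon<1$, that $4d$ divides $m$, and that
\[
 m\ge C(d+\log V)\log^4N+6d\log(1/\varepsilon).
\]
Take $p=4d$, $\mu=1/8$, $\nu=0.01$, $n$ of order $(d+\log V)\log^4N$, and $J$ sufficiently large. With probability at least $0.98$, Algorithm~\ref{alg} recovers every $x\in K$ from its noiseless one-bit measurements with error at most $\varepsilon$.
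\end{cor}

\begin{proof}
We use the following known result. Let $S$ be a subset of the unit sphere with Gaussian width $w(S)$, and let $A_n$ consist of the first $n\ge C\max\{1,w(S)^2\}\log^4N$ rows of $A$. Then, with probability at least $0.99$, we have $\|A_nD_\pm h\|_2^2\ge n/2$ for all $h\in S$. This is the theorem of \cite{ors} combined with the restricted isometry bounds of \cite{rv,kmr}; see also \cite[Section 3]{hs}.

For the unit secants, Lemma~\ref{lem:sec} and Dudley's inequality give $w(S)^2\le C(d+\log V)$. So the hypothesis of Theorem~\ref{thm:main} holds with the stated $n$ and $\kappa=\sqrt{2N}$. For these values $d\log\chi\le Cn$, and $p/\log b<6d$. The claim follows from \eqref{eq:main}.
\end{proof}

The next theorem makes no reference to a matrix or a manifold. The set $Y$ consists of all possible measurement vectors, and the quantizer is told only $d$.

\begin{thm}\label{thm:general}
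Let $d,n\ge1$ be integers, and let $V_Y\ge1$, $0<\sigma\le1/2$ and $0<\nu<1$. Suppose that $Y\subset[-1/8,1/8]^m$ satisfies $\Nc_\infty(Y,\alpha)\le V_Y\alpha^{-d}$ for $0<\alpha\le1$. Use Definition~\ref{def:Q} with $p=8d$, $s=0$ and $\mu=1/8$, and let $m$ be a multiple of $p$ with
\[
 m\ge3n+C\big(d\log(d/\sigma)+\log(V_Y/\nu)\big).
\]
With probability at least $1-\nu$, the following holds for all $y,y'\in Y$. If $\Qc(y)$ and $\Qc(y')$ differ in at most $m/50$ places, then $y$ and $y'$ differ by at most $\sigma$ in each of their first $n$ entries.
\end{thm}

\begin{proof}
Take $\tau=\lceil n/p\rceil+1$. Let $Z$ consist of all vectors $y-y'-a$ such that $y,y'\in Y$ differ by more than $\sigma$ in one of their first $n$ entries, and $a\in\{0,\pm2\}^m$ has at most $m/50$ nonzero entries. Since $\|y-y'\|\le1/4$, every $z\in Z$ has an entry of magnitude at least $\sigma$ among its first $n$.

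There are at most $2^{(h_2(0.02)+0.02)m}\le2^{m/6}$ choices of $a$, where $h_2$ is the binary entropy. Hence $\Nc_\infty(Z,\alpha)\le2^{m/6}4^dV_Y^2\alpha^{-2d}$. By Lemma~\ref{lem:sep}, with probability at least $1-\nu$ we have $\|Wz\|\ge\delta$ on $Z$, where
\[
 \log\frac1\delta\le\frac\tau3+\frac{2\lambda}9+C\log\tau+C\Theta,\qquad
 \Theta:=\log\frac d\sigma+\frac1d\log\frac{V_Y}\nu\ge1 .
\]
If $y,y'$ violate the conclusion, then $z=(y-\Qc(y))-(y'-\Qc(y'))$ lies in $Z$. By \eqref{eq:W} and $\log b>0.7$, it satisfies $\|Wz\|\le2^{1-0.7(\lambda-\tau)}$. Since $C\log\tau\le0.3\tau+C'$, the two bounds give $0.47\lambda\le1.34\tau+C''\Theta$. As $\tau\le n/p+2$, this contradicts the assumption on $m=\lambda p$.
\end{proof}

\begin{remark}
Suppose that an adversary flips up to $m/100$ bits. An element of $Y$ whose code is nearest to the received string then gives the first $n$ measurements to accuracy $\sigma$. Any stable method for unquantized data can be applied to them. The set $Y$ may be the image of a signal set under any suitably scaled Lipschitz map, linear or not.

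For example, suppose that the first $n$ rows of $\Phi$ embed the $k$-sparse vectors of $B_2^N$ with $\kappa=N^{O(1)}$. Then $3n+O(k\log(N/\varepsilon))$ bits give accuracy $\varepsilon$. For PCE and BOE this is $O(k\log^4N+k\log(1/\varepsilon))$. Unlike the decoder of \cite{hs}, this decoder is an exhaustive search.
\end{remark}

We turn to the lemmas. The first shows that $W$ is bounded below on any set of dimension less than $p$ whose elements are visible in the early blocks.

\begin{lem}\label{lem:sep}
Let $0\le d'<p$, $V'\ge1$, $0<\sigma\le1$ and $0<\nu<1$. Suppose that $Z\subset\R^m$ satisfies $\Nc_\infty(Z,\alpha)\le V'\alpha^{-d'}$ for $0<\alpha\le1$, and that $\max_{t<\tau}\|z_t\|\ge\sigma$ for every $z\in Z$. Then there is a deterministic $\delta\in(0,1]$ with
\[
 \log\frac1\delta\le\frac{d'(\tau-s)+\log(V'/\nu)+Cp\log\big(p\tau/(\mu\sigma)\big)}{p-d'}
\]
such that $\inf_{z\in Z}\|Wz\|\ge\delta$ with probability at least $1-\nu$.
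\end{lem}

\begin{proof}
Fix $z\in Z$ and $t_0<\tau$ with $\|z_{t_0}\|\ge\sigma$. Define $e_0=0$ and $e_t=B_te_{t-1}+z_t$. Since $\|B_{t_0}\|\le2$, every realization has $\|e_r\|\ge\sigma/3$ for at least one $r\in\{t_0-1,t_0\}$.

Fix either of these two values of $r$. As $r+1\le\tau$, the definition of $W$ gives
\[
 Wz=B_\tau\cdots B_{r+2}\,(B_{r+1}e_r+w_r),\qquad
 w_r:=\sum_{t>r}(B_t\cdots B_{r+2})^{-1}z_t .
\]
In particular $\|Wz\|\ge\frac12\|B_{r+1}e_r+w_r\|$. The vector $e_r$ depends only on the matrices before $\Gamma_{r+1}$, and $w_r$ depends only on those after it. The coefficient of $\Gamma_{r+1}$ in $B_{r+1}$ is at least $\mu/\tau$. Condition on all the other matrices, and apply \eqref{eq:mix} with $v=e_r$ on the event $\|e_r\|\ge\sigma/3$. Summing over the two values of $r$ yields
\begin{equation}\label{eq:small}
 \Prob\{\|Wz\|\le\alpha\}\le2(R\alpha)^p\quad(\alpha>0),\qquad R:=\frac{6C_0p^{33}\tau}{\mu\sigma}.
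\end{equation}

Define $\delta$ by $\delta^{p-d'}=\nu/(2V'L^{d'}(2R)^p)$. Choose a $(\delta/L)$-net in $Z$ with at most $V'(L/\delta)^{d'}$ points. By \eqref{eq:small} and a union bound, with probability at least $1-\nu$ every point of the net has $\|Wz\|>2\delta$. Since $\|W\|\le L$, we then have $\|Wz\|\ge\delta$ on all of $Z$. The bound on $\log(1/\delta)$ follows from $\log L=\tau-s+\log(3\tau)$ and $d'<p$.
\end{proof}

The next two lemmas construct $\Gamma$. Put $\theta:=2^{-32}$.

\begin{lem}\label{lem:code}
For every power of two $k$ there is a matrix $E_k\in\R^{4k\times k}$ with the following properties. Its entries have magnitude at most $4k^9$. Both $E_k$ and $E_k^T$ can be applied in $O(k)$ operations. For every $v\ne0$, more than $\theta k$ entries of $E_kv$ have magnitude at least $k^{-6}\|v\|_1$.
\end{lem}

\begin{proof}
For even $k$ there is a bipartite multigraph with $k$ left vertices of degree $16$ and $k/2$ right vertices of degree $32$, in which every set of $r\le\theta k$ left vertices has at least $14r$ neighbors. To see this, match the half-edges uniformly at random, and expose one at a time the $16r$ edges leaving a given set. Each edge meets a previously reached vertex with conditional probability at most $64r/k$. The failure probability is therefore at most
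\[
 \sum_{1\le r\le\theta k}\binom kr2^{16r}\Big(\frac{64r}k\Big)^{2r}\le\sum_{r\ge1}(2^{28}e\theta)^r<1 .
\]
Let $G_k\in\R^{(k/2)\times k}$ be the adjacency matrix of such a graph, with multiplicities.

As in \cite{bgiks}, every $v$ with at most $\theta k$ nonzero entries satisfies
\begin{equation}\label{eq:rip1}
 \|G_kv\|_1\ge12\|v\|_1 .
\end{equation}
Indeed, list the support in order of decreasing $|v_i|$, list its edges in a corresponding order, and give an edge at $i$ the weight $|v_i|$. Call an edge repeated if an earlier edge has the same right end. The first $r$ vertices have at most $2r$ repeated edges. By summation by parts, the repeated edges have total weight at most $2\|v\|_1$. The other edges have distinct right ends and total weight at least $14\|v\|_1$. The triangle inequality now gives \eqref{eq:rip1}.

Define $E_1v=(v,v,v,v)$ and, for $k\ge2$,
\[
 E_kv=(v,\ w,\ G_{2k}w),\qquad w=E_{k/2}G_kv\in\R^{2k}.
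\]
The transpose is $E_k^T(a_1,a_2,a_3)=a_1+G_k^TE_{k/2}^T(a_2+G_{2k}^Ta_3)$. Each recursion uses $O(k)$ operations and one call of half the size, so each costs $O(k)$ in total. Also $\|E_k\|_{1\to1}\le1+272\|E_{k/2}\|_{1\to1}$, which gives $\|E_k\|_{1\to1}\le4k^9$.

We prove the last property by induction, the case $k=1$ being clear. Let $k\ge2$ and $\|v\|_1=1$, and call an entry large if its magnitude is at least $k^{-6}$. We may assume that each of $v$ and $w$ has at most $\theta k$ large entries. The other entries of $v$ have total magnitude at most $k^{-5}\le1/32$. By \eqref{eq:rip1},
\[
 \|G_kv\|_1\ge12\cdot\tfrac{31}{32}-\tfrac{16}{32}\ge1 .
\]
By induction, the set $X=\{i:|w_i|\ge64k^{-6}\}$ has more than $\theta k/2$ elements.

Let $X'\supset X$ index the large entries of $w$. In the graph of $G_{2k}$, the $16|X'|$ edges leaving $X'$ reach at least $14|X'|$ vertices. Hence at most $4|X'|$ of these edges share their right end with another of them. It follows that at least $16|X|-4|X'|>\theta k$ right vertices receive exactly one edge from $X'$, with that edge coming from $X$. At each such vertex, the entry of $G_{2k}w$ has magnitude at least $(64-31)k^{-6}$, so it is large.
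\end{proof}

\begin{lem}\label{lem:mix}
For every $p\ge1$ there is a random $p\times p$ matrix $\Gamma$ that satisfies \eqref{eq:mix}, depends on $O(p)$ independent uniform random variables, and can be applied in $O(p)$ operations.
\end{lem}

\begin{proof}
Let $k\in[p,2p)$ be a power of two. Let $\psi_1,\dots,\psi_{4k}\in\R^p$ be the rows of the matrix formed by the first $p$ columns of $E_k$, and put $P=100\theta^{-2}k$. There are pairs $(i_l,j_l)\in\{1,\dots,4k\}^2$, $1\le l\le P$, such that every product $X\times X'$ with $|X|,|X'|>\theta k$ contains one of them. Indeed, independent uniform pairs fail with probability at most $2^{8k}e^{-P\theta^2/16}<1$. Fix such pairs and set
\[
 \Gamma:=\frac1{16Pk^{19}}\sum_{l=1}^Pg_l\,\psi_{i_l}\psi_{j_l}^T,
\]
where the $g_l$ are independent and uniform on $[-1,1]$. The entry bound in Lemma~\ref{lem:code} gives $\|\Gamma\|\le1$. To apply $\Gamma$, pad the vector with zeros, apply $E_k$, apply a matrix with at most $P$ nonzero entries, apply $E_k^T$, and keep the first $p$ entries. This takes $O(p)$ operations.

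Fix $v\ne0$, and write $\Gamma v=Mg$ with a deterministic matrix $M\in\R^{p\times P}$. For $a\in\R^p\setminus\{0\}$,
\[
 (M^Ta)_l=\frac{\langle\psi_{i_l},a\rangle\langle\psi_{j_l},v\rangle}{16Pk^{19}} .
\]
By Lemma~\ref{lem:code} and the choice of pairs, the numerator has magnitude at least $k^{-12}\|a\|_1\|v\|_1$ for some $l$. So all $p$ singular values of $M$ are at least $\|v\|/(16Pk^{31})$. By the Cauchy--Binet formula, some $p\times p$ submatrix $M_0$ satisfies
\[
 |\det M_0|\ge\Big(\frac{\|v\|}{16P^{3/2}k^{31}}\Big)^p .
\]
Condition on the $g_l$ that correspond to the other columns. Then $\Gamma v$ has density at most $2^{-p}/|\det M_0|$. It therefore falls in a given cube of side $2\alpha\|v\|$ with probability at most $(16P^{3/2}k^{31}\alpha)^p\le(C_0p^{33}\alpha)^p$.
\end{proof}

Covering bounds for secants appear in \cite{ew,ist}. We give a proof because the exact exponents determine the admissible values of $p$.

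\begin{lem}\label{lem:sec}
Let $S_x=\{(x'-x)/\|x'-x\|_2:x'\in K\setminus\{x\}\}$ and $S=\bigcup_{x\in K}S_x$. For $0<\alpha\le1$,
\[
 \Nc_2(S,\alpha)\le V^2(C/\alpha)^{2d},\qquad \Nc_2(S_x,\alpha)\le V(C/\alpha)^d .
\]
\end{lem}

\begin{proof}
Rescale so that $\rho=1$. On pairs with $\|x-x'\|_2\ge1/16$, the unit secant is a $C$-Lipschitz function of $(x,x')$. By \eqref{eq:pack}, these secants are covered by $V^2(C/\alpha)^{2d}$ sets of diameter $\alpha$.

Every other pair lies within $1/8$ of a point $c$ from a fixed maximal $1/16$-separated subset of $K$. There are at most $C^dV$ such points. Write $x=f_c(v)$ and $x'=f_c(v+r\omega)$, with $r>0$ and $\|\omega\|_2=1$. Then
\[
 \frac{x'-x}r=\int_0^1Df_c(v+tr\omega)\,\omega\,dt .
\]
This vector has Euclidean norm at least $1$, since its projection onto $T_c$ is $\omega$. By \eqref{eq:chart}, both it and its normalization are $C$-Lipschitz in $(v,r,\omega)$. These parameters range over a subset of $B_2^d\times[0,1]\times\mathbb S^{d-1}$, which is covered by $(C/\alpha)^{2d}$ sets of diameter $\alpha$. This proves the first bound.

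For the second bound, let only $x'$ vary in the long chords, and take $c=x$ and $v=0$ for the short ones.
\end{proof}

\begin{remark}
Lemma~\ref{lem:sep} also applies to frames. Suppose that the first $n$ rows of $\Phi\in\R^{m\times k}$ embed $B_2^k$ with condition number $\kappa$. Take $Z=\Phi\,\mathbb S^{k-1}$, $d'=k-1$, $p=k$, $s=\tau=\lceil n/k\rceil+1$ and $\mu=1/m$. With probability at least $1-\nu$, the matrix $W\Phi$ is invertible, and the linear decoder $\frac2\mu(W\Phi)^{-1}Wq$ has noiseless error at most $m^{O(1)}2^{-m/k}$ for fixed $k,n,\kappa,\nu$. This is the optimal exponent, which \cite{cg} obtained for Gaussian frames.
\end{remark}

\begin{remark}
The constants in Lemmas~\ref{lem:code} and \ref{lem:mix} are very large. For moderate $d$ one would instead give $\Gamma$ independent entries that are uniform on $[-1/p,1/p]$. This satisfies \eqref{eq:mix} with $p$ in place of $C_0p^{33}$, at a cost of $O(p)$ operations per sample. As with other beta-type encoders, high accuracy requires accurate knowledge of the feedback coefficients. An error in computing $B_tu_{t-1}$ acts as input noise and enters \eqref{eq:main} through $\xi$.
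\end{remark}

\section{Comparison with Distributed Noise Shaping}
One might hope that a finer analysis of the uncoupled scheme would also give Corollary~\ref{cor:struct}. We show that no analysis based only on stability can do so. Let $H_\beta$ consist of $p$ diagonal blocks of size $\lambda=m/p$, each with unit diagonal and subdiagonal $-\beta$, where $1\le\beta\le2$.

\begin{prop}\label{prop:classical}
Let $\ell\ge4$ and $N\ge2\ell$ be powers of two, let $\ell\le m\le\ell^2$, and fix $\beta\in[1,2]$ and a divisor $p$ of $m$. There is a disjoint union of circles $K\subset B_2^N$, with $\log V\le C\ell$, that has the following property. Let $A$ consist of any $m$ signed rows of the $N\times N$ Walsh--Hadamard matrix, with repetitions allowed. Let $D_\pm$ be any diagonal sign matrix, and put $\Phi=N^{-1/2}AD_\pm$. Then there are $x,x'\in K$ with
\[
 \|H_\beta^{-1}\Phi(x-x')\|\le1,\qquad
 \|x-x'\|_2\ge\min\big\{1/m,\ 2^{-m^2\log\ell/\ell^2}\big\}.
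\]
\end{prop}

\begin{proof}
Suppose first that $p>\ell^2/(m\log\ell)$. Let $K$ be a circle of diameter $1$, and take two points at distance $2^{-\lambda}$. The claim follows from $\|H_\beta^{-1}\|\le2^\lambda$.

Now suppose that $p\le\ell^2/(m\log\ell)$, so that $p\le\ell/2$. Identify $\R^\ell$ with the first $\ell$ coordinates of $\R^N$. On these coordinates, every row of $A$ is a signed row of the $\ell\times\ell$ Walsh--Hadamard matrix $U$. Fix at least $\ell/(4p)$ disjoint sets, each consisting of $p+1$ row indices of $U$. One of these sets, say $X$, is sampled at most $4mp/\ell\le4\ell/\log\ell$ times.

The vectors $h\in\R^\ell$ for which $UD_\pm h$ is supported on $X$ form a space of dimension $p+1$. So this space contains a unit vector $h$ such that $z=\Phi h$ satisfies $\sum_{j\le\lambda}\beta^{-j}z_j=0$ on each of the $p$ blocks. On each block we then have
\[
 (H_\beta^{-1}z)_t=\sum_{j\le t}\beta^{t-j}z_j=-\sum_{j>t}\beta^{t-j}z_j ,
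\]
and hence $\|H_\beta^{-1}\Phi h\|\le m$.

The vector $h$ can be chosen as a function of the first $\ell$ signs of $D_\pm$, the set $X$, and the positions, indices and signs of the samples that fall in $X$. It therefore belongs to a fixed list $h_1,\dots,h_M$ with
\[
 M\le2^\ell\cdot\ell\cdot(1+2m\ell)^{4\ell/\log\ell}\le2^{C\ell}.
\]
With $\mathbf e_i$ denoting the coordinate vectors, let $K$ be the union of the circles
\[
 \Big\{\tfrac12(h_a\cos\phi+\mathbf e_{\ell+1}\sin\phi)+\tfrac a{2M}\mathbf e_{\ell+2}:\phi\in\R\Big\},\qquad1\le a\le M .
\]
Its length is $\pi M$ and its reach is at least $1/(4M)$, so $\log V\le C\ell$. Each vector $h_a/m$ is a chord of $K$, which completes the proof.
\end{proof}

For these two points, a bit string that satisfies \eqref{eq:ns} for $\Phi x$ with $\|u\|\le1$ also satisfies it for $\Phi x'$ with $\|u\|\le2$. Now take $\varepsilon=2^{-\ell}$ with $\ell$ large. A guarantee that holds for all quantizers with transfer matrix $H_\beta$ and stability constant $2$, and for all one-dimensional manifolds with $\log V\le C\ell$, must have $m\ge c\,\ell^{3/2}/\sqrt{\log\ell}$. This is so for every choice of $p$ and $\beta$. For the same manifolds and the same ensemble, Corollary~\ref{cor:struct} needs only $O(\ell\log^4N)$ measurements, and its proof also uses the quantization rule only through stability.

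\end{document}
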